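\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{proof}{\par\noindent\textit{Proof.} }{\hfill$\Box$\par\medskip}

\title{\bf The Proximal DC Algorithm in Indefinite Quadratic Programming beyond Solvable and Polyhedral Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} Cuong, Lim, and Yen showed that the {\it Proximal DC decomposition algorithm} converges $R$-linearly on an indefinite quadratic program which has a solution and whose constraints are linear. We go beyond each of these hypotheses. For linear constraints, with no solvability assumption, we prove that every DCA sequence has one of the forms $x^*+O(\theta^k)$, $x^*+kv+O(\theta^k)$, or $\sigma^k(v+O(\theta^k))$, where $0<\theta<1<\sigma$. The algorithm therefore always finds, at a linear rate, either a Karush-Kuhn-Tucker point or a certificate of unboundedness. Next we add convex quadratic constraints with proportional Hessians, for instance one arbitrary convex quadratic constraint. If the objective function is bounded below, then every DCA sequence still converges, and the rate is $R$-linear for all but finitely many levels of the constraints. Proportionality cannot be weakened: any two nonproportional Hessians give, after three variables are added, a solvable problem with an unbounded DCA sequence.
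\end{quote}

\section{Introduction}

Minimizing a possibly nonconvex quadratic function on a polyhedron (the IQP for short) is a basic problem of optimization, whose qualitative theory is presented in \cite{LTY}. Pham Dinh, Le Thi, and Akoa \cite{PLA} proposed two DC (Difference-of-Convex-functions) algorithms for it, the {\it Projection DC decomposition algorithm} (Algorithm~A) and the {\it Proximal DC decomposition algorithm} (Algorithm~B). The sequences they produce are called DCA sequences.

\medskip
Le Thi, Pham Dinh, and Yen \cite{LPY} conjectured that these sequences are bounded whenever the IQP is solvable. Tuan \cite{Tuan} settled the conjecture for Algorithm~A. For Algorithm~B, Cuong, Lim, and Yen \cite[Theorem~3.3]{CLY} proved that {\it on a solvable IQP, each DCA sequence tends $R$-linearly to a Karush-Kuhn-Tucker (KKT) point}. Both proofs rest on the error bound of Luo and Tseng \cite{LT}. Related convergence results are now available for inexact proximal steps \cite{HTP}, boosted steps \cite{ACV}, inertial steps \cite{CLTY}, and a continuous-time scheme \cite{Thieu}. These results vary the method, but they keep two hypotheses: the optimal value is finite, and the constraints are linear.

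\medskip
Our first aim is to remove the first hypothesis, which is hard to check because it contains the copositivity problem. Theorem~\ref{main} says that {\it on every feasible IQP, each DCA sequence converges $R$-linearly either as it stands, or after subtraction of a drift $kv$, or after division by a power $\sigma^k$}. In the last two cases, the limit data violate one of the two conditions in the existence theorem of Eaves \cite{Eaves}. No other behavior, such as sublinear drift, quadratic growth, or persistent oscillation, is possible.

\medskip
The closest results we know concern nonexpansive iterations. Kohlberg \cite{Koh} found invariant half-lines for nonexpansive piecewise linear maps. Convergence after subtraction of a drift was proved for the primal-dual hybrid gradient method by Applegate, D\'iaz, Lu, and Lubin \cite{ADLL} for linear programs, and by Jiang, Moursi, and Vavasis \cite{JMV} for convex quadratic programs. For an indefinite problem the iteration map need not be nonexpansive, and the outcome depends on the initial point. For gradient flows of definable $C^1$ functions, Do, Jentzen, and Kuckuck \cite{DJK} recently proved that escaping trajectories have a limit direction. Our theorem concerns a discrete constrained method and gives an expansion with a geometrically small remainder.

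\medskip
Our second aim is to admit convex quadratic constraints. Bounded DCA sequences converge in this setting by a theorem of Le Thi, Huynh, and Pham Dinh \cite{LHP}, and the case of a ball has been studied in detail \cite{TY,JL}. On an unbounded constraint set, the difficulty is to prove boundedness. Theorem~\ref{quad} does so when the Hessians of the constraints are proportional. It also shows that the $R$-linear rate survives outside a finite set of constraint levels.

\medskip
Our third aim is to show that proportionality is the right condition on the Hessians (Theorem~\ref{sharp}). This parallels the work of Luo and Zhang \cite{LZ}, who showed that the Frank--Wolfe theorem extends to one convex quadratic constraint but not to two.

\medskip
Section~2 describes the algorithm. Section~3 treats arbitrary IQPs, and Section~4 treats quadratic constraints. Examples and the converse result are given in Section~5.

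\section{Preliminaries}

Let $Q\in\R^{n\times n}$ be symmetric with smallest eigenvalue $\lambda_1(Q)$ and largest eigenvalue $\lambda_n(Q)$, let $q\in\R^n$, and let $C\subset\R^n$ be nonempty, closed, and convex. We study the problem
\begin{equation}\label{P}
\min\Big\{f(x):=\frac12x^TQx+q^Tx\,:\,x\in C\Big\}.
\end{equation}
The normal cone to $C$ at $x$ is written $N_C(x)$. We call $x\in C$ a {\it KKT point} if $0\in\nabla f(x)+N_C(x)$. If $C=\{x:Ax\ge b\}$ and $\alpha=\{i:A_ix=b_i\}$ is the active set at $x$, then $N_C(x)=-\Gamma_\alpha$, where $\Gamma_\alpha$ is the closed convex cone generated by the vectors $A_i^T$, $i\in\alpha$.

We write $a_k\lesssim b_k$ if $a_k\le\kappa b_k$ for some constant $\kappa>0$ and all large $k$. A sequence converges {\it $R$-linearly} if its distance to the limit is $O(\theta^k)$ for some $\theta\in(0,1)$. Quadratic functions may have linear and constant terms.

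\medskip
{\bf Algorithm B.} Take $\rho>\max\{0,-\lambda_1(Q)\}$ and $x^0\in\R^n$. For $k\ge0$, let $x^{k+1}$ be the minimizer on $C$ of the strongly convex function $f(x)+\frac\rho2\|x-x^k\|^2$.

\medskip
Replacing $(f,\rho)$ by $(f/\rho,1)$ does not change the sequence, so {\it in the proofs of Sections 3 and 4 we take $\rho=1$}. Put $d^k=x^k-x^{k-1}$. The point $x^k$ is then characterized by
\begin{equation}\label{opt}
-d^k\in Qx^k+q+N_C(x^k).
\end{equation}
If $x^{k-1}\in C$, which is the case for $k\ge2$, then
\begin{equation}\label{desc}
f(x^{k-1})-f(x^k)\ge\tfrac12\|d^k\|^2.
\end{equation}
In particular, if $\{f(x^k)\}$ is bounded below, then $d^k\to0$ and all cluster points of $\{x^k\}$ are KKT points.

\begin{Remark}{\rm
The DC algorithm given by a decomposition $Q=Q_1-Q_2$ with $Q_1,Q_2$ positive definite minimizes $f(x)+\frac12(x-x^k)^TQ_2(x-x^k)$ on $C$. In the variable $Q_2^{1/2}x$, this is Algorithm~B with $\rho=1$. Theorems~\ref{main} and~\ref{quad}, read in that variable, thus cover all such decompositions. One of them is Algorithm~A, where $Q_1=\rho I$, with $\rho>\max\{0,\lambda_n(Q)\}$.}
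\end{Remark}

Diagonalization shows that for each symmetric matrix $H$ there is $\kappa>0$ with
\begin{equation}\label{basic}
|y^THy|\le\kappa\|Hy\|^2\quad\text{for all }y.
\end{equation}

\begin{Lemma}\label{L0}
Let $h$ be a quadratic function on a Euclidean space. There is $\kappa>0$ such that:

{\rm(a)} $|h(y)|\le\kappa(1+\|y\|+\|\nabla h(y)\|^2)$ for all $y$;

{\rm(b)} if $\inf\|\nabla h\|=0$, then there is $c\in\R$ with $|h(y)-c|\le\kappa\|\nabla h(y)\|^2$ for all $y$.
\end{Lemma}
\begin{proof}
Let $H$ be the Hessian of $h$. Part (a) follows from \eqref{basic}, since $Hy=\nabla h(y)-\nabla h(0)$. In (b), the range of $\nabla h$ is a closed affine set, so $\nabla h(\bar y)=0$ for some $\bar y$. Take $c=h(\bar y)$ and apply \eqref{basic} to $y-\bar y$.
\end{proof}

\section{Convergence Theorem without Solvability}

In this section $C=\{x:Ax\ge b\}$ is nonempty, and $K=\{v:Av\ge0\}$ is its recession cone. Three lemmas precede the theorem. Lemma~\ref{L1}(b) is a form of the known \L ojasiewicz inequality with exponent $1/2$ (see \cite{LP}), and Lemma~\ref{L2} is in substance the result of \cite{LT,CLY}. We prove them in the form that we need.

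\begin{Lemma}\label{L1}
For each nonempty polyhedron $D$ there are $\kappa,\delta>0$ and a finite set $V\subset\R$ such that, for all $x\in D$ and $u\in\nabla f(x)+N_D(x)$:

{\rm(a)} $|f(x)|\le\kappa(1+\|x\|+\|u\|^2)$;

{\rm(b)} if $\|u\|<\delta$, then $|f(x)-c|\le\kappa\|u\|^2$ for some $c\in V$.
\end{Lemma}
\begin{proof}
Let $L$ be the affine set on which the constraints active at $x$ hold with equality. As $N_D(x)$ is orthogonal to $L-x$, the gradient of $f|_L$ at $x$ is the orthogonal projection of $u$ onto $L-x$. Apply Lemma~\ref{L0} to each of the finitely many functions $f|_L$.
\end{proof}

\begin{Lemma}\label{L2}
A DCA sequence for $f$ on a polyhedron converges $R$-linearly to a KKT point if $\{f(x^k)\}$ is bounded below. Otherwise, $-f(x^k)\gtrsim k$.
\end{Lemma}
\begin{proof}
Suppose that $f(x^k)\to f_*\in\R$, and put $\Delta_k=f(x^k)-f_*$. Since $d^k\to0$ and $V$ is finite, Lemma~\ref{L1}(b) and \eqref{desc} give, for large $k$,
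\begin{equation}\label{lin}
\Delta_k\le\kappa\|d^k\|^2\le2\kappa(\Delta_{k-1}-\Delta_k).
\end{equation}
Hence $\Delta_k$ and $\|d^k\|$ decay geometrically, and $\{x^k\}$ converges $R$-linearly. If $f(x^k)\to-\infty$, then Lemma~\ref{L1}(b) forces $\|d^k\|\ge\delta$ for large $k$, and \eqref{desc} gives the second assertion.
\end{proof}

The next lemma is a case of Robinson's theorem that a polyhedral multifunction which is single-valued on a convex set is Lipschitz there.

\begin{Lemma}\label{L3}{\rm(See \cite{Rob} and \cite[Section~3D]{DR})}
Let $M$ be symmetric and positive definite. The minimizer of $\frac12y^TMy-u^Ty$ subject to $Ay\ge b'$ is a globally Lipschitz function of $(u,b')$ on the set of pairs for which the constraints are consistent.
\end{Lemma}

We can now state the main result.

\begin{Theorem}\label{main}
Let $C=\{x:Ax\ge b\}\neq\emptyset$, and let $\{x^k\}$ be generated by Algorithm~B from any $x^0\in\R^n$. Then exactly one of the following holds, with some $\theta\in(0,1)$.
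\begin{itemize}
\item[{\rm(I)}] $x^k=x^*+O(\theta^k)$, where $x^*$ is a KKT point.
\item[{\rm(II)}] $x^k=x^*+kv+O(\theta^k)$, where $v\in K\setminus\{0\}$,
$$v^TQv=0,\qquad\ip{Qx^*+q}{v}=-\rho\|v\|^2.$$
For all large $t$, the point $x^*+tv$ lies in $C$ and the algorithm maps it to $x^*+(t+1)v$.
\item[{\rm(III)}] $x^k=\sigma^k\big(v+O(\theta^k)\big)$, where $v\in K\setminus\{0\}$,
$$\lambda:=\frac{v^TQv}{\|v\|^2}<0,\qquad\lambda v-Qv\in N_K(v),\qquad\sigma=\frac{\rho}{\rho+\lambda}>1.$$
\end{itemize}
\end{Theorem}
\begin{proof}
The three cases exclude each other. Suppose that (I) fails. By Lemma~\ref{L2},
\begin{equation}\label{drop}
-f(x^k)\gtrsim k.
\end{equation}
Thus $\|x^k\|\to\infty$, and $w^k:=x^k/\|x^k\|$ is defined for large $k$.

\medskip
{\it Step 1: a gap in the growth rates.} Put $S_k=\sum_{i=2}^k\|d^i\|^2$. Then $\|x^k\|\le\|x^1\|+\sqrt{kS_k}$. By \eqref{desc} and Lemma~\ref{L1}(a),
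$$S_k\le2\big(f(x^1)-f(x^k)\big)\lesssim1+\sqrt{kS_k}+\|d^k\|^2.$$
Absorbing the square root, we find $\beta>1$ with $S_k\le\beta(k+\|d^k\|^2)$ for all $k\ge2$. The numbers $U_k=S_k-\beta k-\beta^2$ therefore satisfy
$$\beta(U_k-U_{k-1})=\beta\|d^k\|^2-\beta^2\ge U_k,$$
that is, $U_k\ge\frac{\beta}{\beta-1}U_{k-1}$. Either no $U_k$ is positive, and then $S_k=O(k)$, or $U_k$ grows at least geometrically, and then so does $\|d^k\|^2\ge U_k/\beta$. Steps 2--5 derive (II) in the first case. Step 6 derives (III) in the second.

\medskip
{\it Step 2: choice of a direction.} Let $S_k=O(k)$. Then $\|x^k\|=O(k)$ and $\|d^k\|=O(\sqrt k)$. For large $k$, choose $k^-\in[k-\sqrt k,k]$ and $k^+\in[k,k+\sqrt k]$ minimizing $\|d^i\|$ over the integers $i$ of these intervals. Averaging and the Cauchy--Schwarz inequality give
\begin{equation}\label{good}
\|d^{k^\pm}\|^2=O(\sqrt k),\qquad\|x^{k^\pm}-x^k\|=O(k^{3/4}).
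\end{equation}
By \eqref{drop} and Lemma~\ref{L1}(a) at the index $k^+$, we have $k\lesssim\|x^k\|+k^{3/4}$. Consequently,
\begin{equation}\label{size}
k\lesssim\|x^k\|\lesssim k,\qquad\|d^k\|/\|x^k\|\to0,\qquad\|w^k-w^{k-1}\|\to0.
\end{equation}
We follow the quotient $R_k=-f(x^k)/\|x^k\|$, in the spirit of the control functions of \cite{KMP}. Choose indices $k_j\to\infty$ and a unit vector $w$ with
$$R_{k_j}\to\bar R:=\limsup_{k\to\infty}R_k,\qquad w^{k_j}\to w.$$
Then $w\in K$, and $\bar R>0$ by \eqref{drop} and \eqref{size}.

\medskip
{\it Step 3: the iteration splits near $w$.} Let $\alpha_k$ be the active set at $x^k$. Call an index set $\alpha$ {\it attached} if $w^k\to w$ along some subsequence on which $\alpha_k=\alpha$. Along such a subsequence, divide the relations $A_\alpha x^k=b_\alpha$ and $d^k+Qx^k+q\in\Gamma_\alpha$ by $\|x^k\|$. In the limit,
\begin{equation}\label{att}
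A_\alpha w=0,\qquad Qw\in\Gamma_\alpha.
\end{equation}
At least one set is attached, so $w^TQw=0$. Moreover, by \eqref{att}, any point of $C$ whose active set is attached minimizes $\ip{Qw}{\cdot}$ on $C$. Denote the minimum by $\omega$, and put
$$\psi=-\omega-q^Tw,\qquad J=\{i:A_iw=0\},$$
$$D=\{y\,:\,\ip wy=0,\ \ip{Qw}y=\omega,\ A_Jy\ge b_J\}.$$
There are finitely many index sets. Hence there exist $\varepsilon_0>0$ and $k_0$ such that $\alpha_k$ is attached whenever $k\ge k_0$ and $\|w^k-w\|\le\varepsilon_0$. Call these indices $k$ {\it regular}.

Write $x^k=s_kw+y^k$ with $y^k\perp w$. We claim that, for regular $k$,
\begin{gather}
y^k\in D,\qquad f(x^k)=f(y^k)-\psi s_k,\qquad s_k-s_{k-1}=\psi,\label{split}\\
y^{k-1}-y^k\in Qy^k+q+N_D(y^k).\label{red}
\end{gather}
The first two relations follow from $\ip{Qw}{x^k}=\omega$, $w^TQw=0$, and $A_Jw=0$. The third is the scalar product of \eqref{opt} with $w$, since $\alpha_k\subset J$. Finally, the convex cone $N_D(y^k)$ contains $N_C(x^k)$, $\pm w$, and $\pm Qw$, so \eqref{opt} implies \eqref{red}. Thus $y^k$ arises from $y^{k-1}$ by one step of Algorithm~B for $f$ on $D$.

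Let $k$ run through $\{k_j\}$. By \eqref{good} and \eqref{size}, $w^{k^\pm}\to w$. So the indices $k^\pm$ are eventually regular, $\|y^{k^\pm}\|=o(k)$, and $s_{k^\pm}=\|x^k\|+o(k)$. Since $\|y^i-y^{i-1}\|\le\|d^i\|$, Lemma~\ref{L1}(a) for $D$ gives $f(y^{k^\pm})=o(k)$. Hence $f(x^{k^\pm})=-\psi\|x^k\|+o(k)$. The value $f(x^k)$ lies between $f(x^{k^+})$ and $f(x^{k^-})$, so it obeys the same estimate. Together with \eqref{split}, this yields
\begin{equation}\label{start}
\psi=\bar R>0,\qquad\|y^{k_j}\|=o(k_j),\qquad f(y^{k_j})=o(k_j).
\end{equation}

\medskip
{\it Step 4: $w^k\to w$.} By Lemma~\ref{L1}(b) for $D$, there are $\delta,c>0$ such that $|f(y^k)|\le c$ whenever $k$ is regular and $\|y^k-y^{k-1}\|<\delta$. Suppose that $w^k\not\to w$. Choose $\varphi\in(0,\min\{\varepsilon_0,1\})$ so small that the angle between $w^k$ and $w$ exceeds $\varphi$ infinitely often, and
\begin{equation}\label{angle}
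\psi\cos\varphi+\tfrac\delta2\sin\varphi>\psi.
\end{equation}
Let $l_j$ be the first index after $k_j$ at which the angle exceeds $\varphi$. By \eqref{size}, the angle at $l_j$ tends to $\varphi$. Hence all indices in $[k_j,l_j]$ are regular for large $j$, and the descent inequality \eqref{desc} applies to the steps $y^k-y^{k-1}$ with $k_j<k\le l_j$.

Among these steps, those of length at least $\delta$ have total length at most $\frac2\delta\big(f(y^{k_j})-f(y^{l_j})\big)$. Each of the shorter ones ends at a point where $|f|\le c$. Apart from the first, the shorter steps thus decrease $f$ by at most $2c$ in total. Their squared lengths sum to at most $\delta^2+4c$, so their total length is $O(\sqrt{l_j})$. Using \eqref{start} and $k_j\le l_j$, we obtain
$$\|y^{l_j}\|\le-\tfrac2\delta f(y^{l_j})+o(l_j).$$
Therefore
$$R_{l_j}=\frac{\psi s_{l_j}-f(y^{l_j})}{\|x^{l_j}\|}\ge\psi\cos\varphi+\tfrac\delta2\sin\varphi-o(1).$$
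In view of \eqref{angle}, this contradicts $\limsup R_k=\psi$.

\medskip
{\it Step 5: proof of {\rm(II)}.} All large $k$ are now regular. So $s_k=s_*+k\psi$ for large $k$ and some $s_*$, and a tail of $\{y^k\}$ is a DCA sequence for $f$ on $D$. By \eqref{start}, the second alternative of Lemma~\ref{L2} does not hold for this tail. Hence $y^k$ converges $R$-linearly to some $y^*\in D$.

Put $x^*=y^*+s_*w$ and $v=\psi w$. Then $x^k=x^*+kv+O(\theta^k)$, $v^TQv=0$, and
$$\ip{Qx^*+q}v=\psi(\omega+q^Tw)=-\|v\|^2.$$
Since $A_Jx^*\ge b_J$ and $A_iv>0$ for $i\notin J$, we have $x^*+tv\in C$ for large $t$.

Take a set $\alpha$ which equals $\alpha_k$ infinitely often. It satisfies \eqref{att}, and $A_\alpha(x^*+tv)=b_\alpha$ for all $t$. The polyhedral cone $\Gamma_\alpha+\R Qv$ is closed, so the inclusions $d^k+Qx^k+q\in\Gamma_\alpha$ show that it contains $v+Qx^*+q$. As $Qv\in\Gamma_\alpha$, it follows that $v+Q(x^*+tv)+q\in\Gamma_\alpha$ for all large $t$. By \eqref{opt}, this is the last assertion of (II).

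\medskip
{\it Step 6: proof of {\rm(III)}.} Suppose that $\|d^k\|$ grows at least geometrically. Put $M=Q+I$ and
$$\Phi(x)=\max\{2x^Ty-y^TMy\,:\,y\in K\},$$
and let $T(x)$ be the maximizer. We treat $\{w^k\}$ as a perturbed power iteration for $T$ (cf.\ \cite{JNRS}). The map $T$ is positively homogeneous. As $K$ is a cone, $T(x)^TMT(x)=\ip x{T(x)}$, whence
\begin{equation}\label{Phi}
\Phi(x)=\ip x{T(x)},\qquad\Phi(x')\ge2\ip{x'}{T(x)}-\Phi(x).
\end{equation}
Lemma~\ref{L3} gives $x^{k+1}=T(x^k)+O(1)$ and $\|T(x)\|\le\kappa\|x\|$. Thus $\|d^{k+1}\|\lesssim\|x^k\|$, and $1/\|x^k\|=O(\eta^k)$ for some $\eta\in(0,1)$. The ratios $\sigma_k=\|x^{k+1}\|/\|x^k\|$ are bounded, and
\begin{equation}\label{power}
T(w^k)=\sigma_kw^{k+1}+O(\eta^k).
\end{equation}
Put $\phi_k=\Phi(w^k)$ and $\varepsilon_k=\|w^{k+1}-w^k\|$. From \eqref{Phi} and \eqref{power} we get
\begin{equation}\label{mono}
\phi_k=\sigma_k\big(1-\tfrac12\varepsilon_k^2\big)+O(\eta^k),\qquad\phi_{k+1}\ge\phi_k+\sigma_k\varepsilon_k^2-O(\eta^k).
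\end{equation}
So the bounded sequence $\{\phi_k\}$ has a limit $\sigma$, $\sigma_k\varepsilon_k^2\to0$, and $\sigma_k\to\sigma$. In particular, $\sigma=\lim\|x^k\|^{1/k}\ge1/\eta>1$. If the constant $\kappa'$ is large enough, the numbers $a_k=\sigma-\phi_k+\kappa'\eta^k$ satisfy
\begin{equation}\label{ak}
a_k-a_{k+1}\ge\varepsilon_k^2+\eta^k
\end{equation}
for large $k$. They tend to $0$, so they are eventually positive.

If $\alpha=\{i:A_iT(x)=0\}$, then $T(x)$ also maximizes $2x^Ty-y^TMy$ on $\ker A_\alpha$. Hence $T(x)=B_\alpha x$, where $B_\alpha=W(W^TMW)^{-1}W^T$ and the columns of $W$ form a basis of $\ker A_\alpha$ ($B_\alpha=0$ if the kernel is trivial). Apply \eqref{basic} to the finitely many symmetric matrices $B_\alpha-\sigma I$, and then use \eqref{power} and \eqref{mono}. This gives
$$|\phi_k-\sigma|\lesssim\|T(w^k)-\sigma w^k\|^2\lesssim\varepsilon_k^2+|\phi_k-\sigma|^2+\eta^{2k}.$$
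Since $\phi_k\to\sigma$, we conclude that $|\phi_k-\sigma|\lesssim\varepsilon_k^2+\eta^k$. Now \eqref{ak} yields $a_k\lesssim a_k-a_{k+1}$, so $a_k$ decays geometrically. By \eqref{ak} and \eqref{mono}, so do $\varepsilon_k$ and $|\sigma_k-\sigma|$.

It follows that $w^k$ converges $R$-linearly. The numbers $\sigma^{-k}\|x^k\|$ have successive ratios $\sigma_k/\sigma$, so they converge $R$-linearly to a positive limit. Thus $\sigma^{-k}x^k$ converges $R$-linearly to some $v\ne0$. By \eqref{power}, $T(v)=\sigma v$, which means that $v\in K$ and $v-\sigma Mv\in N_K(v)$. Equivalently, $\lambda v-Qv\in N_K(v)$ with $\lambda=\sigma^{-1}-1<0$. Since $N_K(v)\perp v$, we have $\lambda=v^TQv/\|v\|^2$.
\end{proof}

In case (II), $f(x^*+tv)=f(x^*)-\rho\|v\|^2t$. In case (III), $f(x+tv)\to-\infty$ as $t\to\infty$ for every $x\in C$. For a solvable problem only (I) remains, which is \cite[Theorem~3.3]{CLY}. The expansions also give the following at once.

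\begin{Corollary}
If $\liminf_{k\to\infty}\|x^k\|/k=0$, then $\{x^k\}$ converges $R$-linearly to a KKT point. Otherwise, $d^k/\|d^k\|$ converges $R$-linearly to the direction of a half-line in $C$ along which $f$ tends to $-\infty$.
\end{Corollary}

\section{Convergence under Quadratic Constraints}

We now take for $C$ the set
\begin{equation}\label{Cr}
C_r=\{x\,:\,Ax\ge b,\ g_i(x)\le r\ \ (i=1,\dots,N)\},
\end{equation}
where $r\in\R$ and the quadratic functions $g_i$ have a common positive semidefinite Hessian $G$. After scaling, any finite system of convex quadratic inequalities with proportional Hessians has this form. Intersections of polyhedra with an ellipsoid, an elliptic cylinder, or a paraboloid are examples.

\medskip
Again we need three lemmas. The first is the \L ojasiewicz inequality with a uniform exponent.

\begin{Lemma}\label{Loj}{\rm(See \cite{DK})}
There is $\gamma\in[\frac12,1)$, depending only on $n$, with the following property. If $F$ is a polynomial of degree at most $3$ in at most $n+1$ variables and $\nabla F(\bar z)=0$, then $|F(z)-F(\bar z)|^\gamma\le\kappa\|\nabla F(z)\|$ for some $\kappa$ and all $z$ near $\bar z$.
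\end{Lemma}

In the next two lemmas,
$$h(x)=\tfrac12x^THx+a^Tx+h(0),\qquad g(x)=\tfrac12x^TPx+p^Tx+g(0)$$
are functions on a Euclidean space of dimension at most $n$. Here $H$ and $P$ are symmetric, $P$ is positive semidefinite, and $Z:=\ker H\cap\ker P$.

\begin{Lemma}\label{res}
Let $Z=\{0\}$.

{\rm(a)} $H+\mu P$ is invertible for all but finitely many $\mu$, and $\|(H+\mu P)^{-1}\|=O(\mu)$ as $\mu\to+\infty$.

{\rm(b)} Let $z(\mu)=-(H+\mu P)^{-1}(a+\mu p)$ and $\ell(\mu)=(h+\mu g)(z(\mu))$. If $\ell(\mu_j)\to c\in\R$ for some sequence $\mu_j\to+\infty$, then $\ell(\mu)\le c$ for all large $\mu$.
\end{Lemma}
\begin{proof}
(a) Let $\mu\ge1$ and $(H+\mu P)(y+u)=e$, where $u\in\ker P$ and $y\perp\ker P$. The constants below depend only on $H$ and $P$. Since $H$ is injective on $\ker P$, we have $\|u\|\lesssim\|e\|+\mu\|y\|$. If $\Pi$ is the orthogonal projector onto $\ker P$, then $\Pi H\Pi u=\Pi(e-Hy)$, so $|u^THu|\lesssim\|e\|^2+\|y\|^2$ by \eqref{basic}. The identity
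$$\ip e{y-u}=y^THy-u^THu+\mu y^TPy$$
now gives $\mu\|y\|^2\lesssim\|y\|^2+\|e\|^2+\mu\|e\|\|y\|$. For large $\mu$, this implies $\|y\|\lesssim\|e\|$ and $\|y+u\|\lesssim\mu\|e\|$. In particular, the polynomial $\det(H+\mu P)$ is not identically zero.

(b) We use the convexity of the secular function $\ell'$, which is familiar from the trust-region subproblem \cite{Mar}. Differentiating $\nabla h(z)+\mu\nabla g(z)=0$ twice, we get $(H+\mu P)z'=-\nabla g(z)$ and $(H+\mu P)z''=-2Pz'$. Hence
$$\ell'=g(z),\qquad\ell''=\ip{\nabla g(z)}{z'},\qquad\ell'''=3\ip{Pz'}{z'}\ge0.$$
As $\ell$ is rational, $\ell\to c$, $\ell'\to0$, and $\ell''\to0$ at $+\infty$. For large $\mu$ we deduce in turn that $\ell''\le0$, $\ell'\ge0$, and $\ell\le c$.
\end{proof}

The following one-sided estimate takes the place of the Luo--Tseng error bound. Neither the points nor the multipliers in it need be bounded.

\begin{Lemma}\label{key}
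Suppose that $g(x_j)=0$, $h(x_j)\to c\in\R$, $\mu_j\ge0$, and $e_j:=\nabla h(x_j)+\mu_j\nabla g(x_j)\to0$. Then, along a subsequence,
$$h(x_j)-c\lesssim\|e_j\|^{1/\gamma}+\mu_j\|e_j\|^2.$$
\end{Lemma}
\begin{proof}
We pass to subsequences freely.

{\it Case 1: $\mu_j\to\infty$.} For $z\in Z$ we have $\ip{a+\mu_jp}z=\ip{e_j}z\to0$. So $a,p\perp Z$, and both functions are constant along $Z$. Projecting onto $Z^\perp$, we may assume that $Z=\{0\}$. We may also assume that $\mu_j\|e_j\|^2\to0$, since otherwise the assertion is trivial. Expanding $h+\mu_jg$ about its critical point $z(\mu_j)$ and using Lemma~\ref{res}(a), we get
$$h(x_j)=\ell(\mu_j)+\tfrac12e_j^T(H+\mu_jP)^{-1}e_j=\ell(\mu_j)+O(\mu_j\|e_j\|^2).$$
Thus $\ell(\mu_j)\to c$. By Lemma~\ref{res}(b), $\ell(\mu_j)\le c$ for large $j$, and the assertion follows.

{\it Case 2: $\mu_j\to\bar\mu\in\R$.} Replace $h$ by $h+\bar\mu g$, which changes neither $h(x_j)$ nor $Z$. Then
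\begin{equation}\label{ej}
e_j=Hx_j+a+\nu_j\nabla g(x_j),\qquad\nu_j:=\mu_j-\bar\mu\to0.
\end{equation}
Scalar products with vectors of $Z$ show that $a\perp Z$. Note that it suffices to prove
\begin{equation}\label{star}
\|\nu_j\nabla g(x_j)\|\lesssim\|e_j\|.
\end{equation}
Indeed, \eqref{star} gives $\|\nabla h(x_j)\|\lesssim\|e_j\|$, and then Lemma~\ref{L0}(b) gives $|h(x_j)-c|\lesssim\|e_j\|^2$.

Write $x_j=z_j+u_j+y_j$ with $z_j\in Z$, $u_j\in\ker H\cap Z^\perp$, and $y_j\perp\ker H$. The values $h(x_j)$, $\nabla h(x_j)$, and $\nabla g(x_j)$ do not depend on $z_j$.

Suppose first that $\|u_j+y_j\|\to\infty$. By \eqref{ej},
\begin{equation}\label{yj}
\|y_j\|\lesssim1+\|\nu_j\nabla g(x_j)\|=o(\|u_j+y_j\|),
\end{equation}
so $\|u_j\|\to\infty$ and $\|y_j\|=o(\|u_j\|)$. The matrix $P$ is positive definite on $\ker H\cap Z^\perp$. Hence $\ip{\nabla g(x_j)}{u_j}\gtrsim\|u_j\|^2$, while $\|\nabla g(x_j)\|\lesssim\|u_j\|$. Multiplying \eqref{ej} by $u_j$, we find
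\begin{equation}\label{boot}
\|\nu_j\nabla g(x_j)\|\lesssim|\nu_j|\,\|u_j\|\lesssim\|e_j\|+|a^Tu_j|/\|u_j\|.
\end{equation}
The right-hand side is bounded. So $y_j$ is bounded by \eqref{yj}, and $a^Tu_j=h(x_j)-h(y_j)$ is bounded too. The right-hand side of \eqref{boot} therefore tends to $0$, and $\nabla h(x_j)\to0$. This forces $a\perp\ker H$. Thus $a^Tu_j=0$, and \eqref{boot} becomes \eqref{star}.

Suppose next that $u_j+y_j\to\bar x$, so that $\nabla g(x_j)$ is bounded. If $p^Tz\ne0$ for some $z\in Z$, then the equality $\nu_jp^Tz=\ip{e_j}z$ gives \eqref{star}. Otherwise $g$ is also constant along $Z$, and we may take $z_j=0$. The polynomial $F(x,\nu)=h(x)+\nu g(x)$ has value $h(x_j)$ and gradient $(e_j,0)$ at $(x_j,\nu_j)$. Lemma~\ref{Loj} at $(\bar x,0)$ gives $|h(x_j)-c|\lesssim\|e_j\|^{1/\gamma}$.
\end{proof}

\begin{Theorem}\label{quad}
There is a finite set $E\subset\R$, depending only on $f$, $A$, $b$, and the $g_i$, with the following property. Let $C=C_r\ne\emptyset$, and let $\{x^k\}$ be generated by Algorithm~B from any $x^0\in\R^n$. Suppose that $\{f(x^k)\}$ is bounded below, as it is when \eqref{P} has a solution. Then:
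\begin{itemize}
\item[{\rm(a)}] $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to a KKT point;
\item[{\rm(b)}] if $r\notin E$, the convergence is $R$-linear.
\end{itemize}
\end{Theorem}
\begin{proof}
Suppose first that no point of $C_r$ satisfies $\max_ig_i<r$. For $x,\bar x\in C_r$, each $g_i$ is at most $r-\frac18(x-\bar x)^TG(x-\bar x)$ at the midpoint, so $Gx=G\bar x$. All $g_i$ are affine on $\{x:Gx=G\bar x\}$. Hence $C_r$ is a polyhedron, and Lemma~\ref{L2} applies.

From now on, fix $\hat x\in C_r$ and $\varepsilon>0$ with $\max_ig_i(\hat x)\le r-\varepsilon$. Put $\Delta_k=f(x^k)-\lim_if(x^i)$. We have $d^k\to0$. We may assume that $\Delta_k>0$ and $d^k\neq0$ for all $k\ge1$, since otherwise the sequence is eventually constant.

Let $\alpha_k$ and $\beta_k$ be the sets of linear and of quadratic constraints active at $x^k$. Since Slater's condition holds, there are $\mu_{k,i}\ge0$ with
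\begin{equation}\label{mult}
d^k+\nabla f(x^k)+\sum_{i\in\beta_k}\mu_{k,i}\nabla g_i(x^k)\in\Gamma_{\alpha_k}.
\end{equation}
Put $\mu_k=\sum_i\mu_{k,i}$. Multiplying \eqref{mult} by $\hat x-x^k$ and using the convexity of the $g_i$, we get $\varepsilon\mu_k\le\ip{d^k+\nabla f(x^k)}{\hat x-x^k}$. As $\ip{\nabla f(x)}x=2f(x)-q^Tx$ and $f(x^k)$ is bounded, it follows that
\begin{equation}\label{mu}
\mu_k\lesssim\pi_k:=1+\|x^k\|.
\end{equation}

Consider a subsequence on which $(\alpha_k,\beta_k)$ is a fixed pair $(\alpha,\beta)$. It lies in the set
$$L=\{x\,:\,A_\alpha x=b_\alpha,\ g_i(x)=g_{i'}(x)\ \text{for }i,i'\in\beta\},$$
which is affine because the $g_i$ have the same Hessian. There are finitely many such sets, and they do not depend on $r$. Identify $L$ isometrically with a Euclidean space and put $h=f|_L$. If $\beta=\emptyset$, then $\|\nabla h(x^k)\|\le\|d^k\|$, and Lemma~\ref{L0}(b) gives $\Delta_k\lesssim\|d^k\|^2$. If $\beta\ne\emptyset$, put $\tilde g=g_i|_L$ for $i\in\beta$, and $g=\tilde g-r$. Projecting \eqref{mult}, we obtain
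\begin{equation}\label{ek}
g(x^k)=0,\qquad e_k:=\nabla h(x^k)+\mu_k\nabla g(x^k),\qquad\|e_k\|\le\|d^k\|.
\end{equation}

(a) By Lemma~\ref{key} and \eqref{mu}, every subsequence has a further subsequence on which $\Delta_k\lesssim\pi_k\|d^k\|^{1/\gamma}$. So this estimate holds for the whole sequence, and
$$\Delta_k^\gamma\lesssim\pi_k\|d^k\|.$$
We now run the finite length argument of \cite{AB} with the weight $\pi_k$, which is the weight used in the study of asymptotic critical values \cite{KOS}. Put $\tau_k=\|d^k\|/\pi_k$, and note that $\pi_{k+1}/\pi_k\to1$. By concavity and \eqref{desc},
$$\Delta_k^{1-\gamma}-\Delta_{k+1}^{1-\gamma}\ge\frac{(1-\gamma)\|d^{k+1}\|^2}{2\Delta_k^\gamma}\gtrsim\frac{\tau_{k+1}^2}{\tau_k}\ge2\tau_{k+1}-\tau_k.$$
Summation gives $\sum\tau_k<\infty$. Since $(1-\tau_k)\pi_k\le\pi_{k-1}$, the sequence $\{\pi_k\}$ is bounded. Hence $\sum\|d^k\|<\infty$, and $x^k$ tends to a KKT point $x^*$.

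(b) We first define $E$. Consider each nonempty $L$ with $\beta\ne\emptyset$ for which $h$ and $\tilde g$ are both constant along $Z$, and restrict the two functions to $Z^\perp$. In the notation of Lemma~\ref{res}, put into $E$:
\begin{itemize}
\item[(i)] for each real root $\mu$ of $\det(H+\mu P)$, the minimum of $\tilde g$ on the set $\{\nabla h+\mu\nabla\tilde g=0\}$, if this minimum exists;
\item[(ii)] the critical values of the rational function $\chi(\mu)=\tilde g(z(\mu))$.
\end{itemize}
The set $E$ is finite. Dividing $f$ by $\rho$ only rescales $\mu$, so $E$ does not depend on $\rho$.

Let $r\notin E$. As in \eqref{lin}, it suffices to show that $\Delta_k\lesssim\|d^k\|^2$. It is enough to do so along subsequences on which \eqref{ek} holds with a fixed $L$ and $\mu_k\to\bar\mu$, because $\{\mu_k\}$ is bounded by \eqref{mu}. Put $\nu_k=\mu_k-\bar\mu$ and $\bar H=H+\bar\mu P$. By the remark following \eqref{star}, we need only prove that $|\nu_k|\lesssim\|e_k\|$. We have $\nabla h(x^*)+\bar\mu\nabla g(x^*)=0$, so
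$$e_k=\bar H(x^k-x^*)+\nu_k\nabla g(x^k).$$
If $\ip{\nabla g(x^*)}u\ne0$ for some $u\in\ker\bar H$, multiplication by $u$ gives the required bound.

Otherwise $\nabla g(x^*)$ and $\nabla h(x^*)$ are orthogonal to $\ker\bar H\supset Z$. Then $h$ and $g$ are constant along $Z$, and we project onto $Z^\perp$. The point $x^*$ minimizes the convex function $\tilde g$ on $x^*+\ker\bar H=\{\nabla h+\bar\mu\nabla\tilde g=0\}$, and $\tilde g(x^*)=r$. By (i), $\bar H$ is invertible. Thus $x^*=z(\bar\mu)$ and $\chi(\bar\mu)=r$, and (ii) gives $\chi'(\bar\mu)\ne0$. Finally, $x^k-z(\mu_k)=(H+\mu_kP)^{-1}e_k$, so
$$|\nu_k|\lesssim|\chi(\mu_k)-r|=|\tilde g(z(\mu_k))-\tilde g(x^k)|\lesssim\|e_k\|.$$
This proves (b).
\end{proof}

\section{Further Analysis}

We show that all cases of Theorem~\ref{main} occur, and that neither the exceptional set nor the condition on the Hessians can be removed from Theorem~\ref{quad}.

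\begin{Example}{\rm
Let $f(x)=-\frac12x_1^2+x_2(x_3-1)$, $C=\R^3_+$, and $\rho>1$. The point $(0,0,2)$ is a KKT point and generates a constant sequence. From $x^0=0$ one gets $x^k=(0,k/\rho,0)$. From $x^0=(1,0,0)$ one gets $x^k=(\sigma^k,k/\rho,0)$ with $\sigma=\rho/(\rho-1)$. So (I), (II), and (III) can occur in a single problem.}
\end{Example}

\begin{Example}{\rm
Let $f(x)=\frac12x_1^2$, $C=\{x\in\R^2:x_2^2-x_1\le0\}$, $\rho=1$, and $x^0_2\ne0$. By Theorem~\ref{quad}(a), $x^k$ tends to the only KKT point, which is $0$. The optimality conditions read
$$x_2^k=\frac{x_2^{k-1}}{1+2\mu_k},\qquad\mu_k=2x_1^k-x_1^{k-1}\ge0.$$
Since $\mu_k\to0$, we have $|x_2^k|^{1/k}\to1$, and the convergence is not $R$-linear. This is the analogue of the ill case of the trust-region subproblem in \cite{JL}.}
\end{Example}

The last construction uses the polynomial $\xi^2+(\xi\eta-1)^2$, which also underlies the example of an unattained infimum in \cite{LZ}. Here the problem must have a solution, and the Hessians are prescribed.

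\begin{Theorem}\label{sharp}
Let $G_1,G_2$ be linearly independent positive semidefinite $l\times l$ matrices. There is a problem \eqref{P} in $\R^{l+3}$ with the following properties.
\begin{itemize}
\item[{\rm(a)}] $C$ is given by linear constraints and two quadratic constraints with Hessians ${\rm diag}(G_1,0)$ and ${\rm diag}(G_2,0)$, both of which hold strictly at some point of $C$.
\item[{\rm(b)}] The problem has a solution.
\item[{\rm(c)}] For some $x^0\in C$ and every admissible $\rho$, Algorithm~B gives $\|x^k\|\to\infty$.
\end{itemize}
\end{Theorem}
\begin{proof}
Consider the set of $\tau>0$ for which $G_1-\tau G_2$ is positive semidefinite, and the set for which it is negative semidefinite. These sets are closed in $(0,\infty)$ and disjoint. Neither is the whole interval, since $G_1,G_2\ne0$. By connectedness, $G_1-\tau G_2$ is indefinite for some $\tau>0$. A constraint may be multiplied by a positive number, so we may assume that $\tau=1$. Choose linear coordinates $(\xi,\eta,\zeta)\in\R\times\R\times\R^{l-2}$ of $y\in\R^l$ such that $\frac12y^T(G_1-G_2)y=\xi\eta$ when $\zeta=0$.

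For $x=(y,s_1,s_2,t)\in\R^{l+3}$, put $h_i=s_i-\frac12y^TG_iy$ and
\begin{gather*}
C=\{x\,:\,\zeta=0,\ 0\le t\le1,\ t\le\xi,\ -h_1\le0,\ -h_2\le0\},\\
f(x)=\xi^2+(s_1-s_2-1)^2+h_1+h_2+t-3t^2.
\end{gather*}
The function $f$ is quadratic, its constant term being immaterial, and (a) is clear. On $C$ we have $s_1-s_2=\xi\eta+h_1-h_2$ and $f\ge t-2t^2\ge-1$. The value $-1$ is attained at $t=\xi=\eta=1$, $h_1=h_2=0$. This proves (b).

Define $x^0\in C$ by $\xi=\frac13$, $\eta=3$, and $t=h_1=h_2=0$. Then $f(x^0)=\frac19$. Every admissible $\rho$ exceeds $6$. If $t=0$ at $x^k$, then $t$ enters the objective of the next subproblem only through $t+(\frac\rho2-3)t^2$, and lowering $t$ to $0$ preserves feasibility. By induction, $t=0$ at all iterates.

Suppose that $\{x^k\}$ has a cluster point. This is a KKT point with $t=0$ and $f\le\frac19$. At this point $|s_1-s_2-1|\le\frac13$ and $h_1+h_2\le\frac19$, so $\xi\eta\ge\frac59$ and $\xi>0$. Replace $(\xi,\eta)$ by $(e^{-\varepsilon}\xi,e^{\varepsilon}\eta)$, and adjust $s_1,s_2$ so that $h_1,h_2$ stay fixed. We obtain a smooth curve in $C$ along which $f$ has derivative $-2\xi^2<0$ at $\varepsilon=0$. This is impossible at a KKT point. Hence there is no cluster point, and (c) holds.
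\end{proof}

\end{document}
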